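# Fewer than $\sqrt\kappa$ Rounds: The Exact Cost of Heterogeneity in Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** On strongly convex clients with condition number $\kappa$, SCAFFOLD needs $\tilde O(\kappa+N/S)$ communication rounds when $S$ of $N$ clients are sampled per round. Its accelerated successors still need at least $\sqrt\kappa$ rounds. We show that this barrier can be broken without assuming Hessian similarity. Let $\zeta^2$ be the mean squared norm of the client gradients at the optimum. For accuracies $\epsilon\ge\zeta^2/\beta$, where $\beta$ is the smoothness and $\mu$ the strong convexity, a two-phase variant of SCAFFOLD needs only $O(1+(\beta\zeta^2/\mu^2\epsilon)^{1/4})$ rounds at full participation.

We extend this rate to every cohort size, every accuracy and stochastic gradients, and prove a lower bound against all randomized algorithms. Given enough local steps, the two bounds agree up to a universal constant.

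## 1 Introduction

In federated learning a server trains a model with the help of $N$ clients, of which only $S$ are reachable in a round. Communication is expensive, local computation is cheap, and the clients hold different data. Karimireddy et al. (2020) addressed these constraints with SCAFFOLD, which corrects local updates using control variates. For $\beta$-smooth, $\mu$-strongly convex clients taking $K$ local steps with gradient variance $\sigma^2$, their main theorem (Theorem III) guarantees error $\epsilon$ after

$$
\tilde O\Big(\frac{\sigma^2}{\mu KS\epsilon}+\kappa+\frac NS\Big)\ \text{rounds},\qquad \kappa=\frac\beta\mu. \tag{1}
$$

Later methods reduced $\kappa$ to $\sqrt\kappa+\sqrt{N\kappa}/S$, which is optimal in the worst case over heterogeneity.

The formal version of (1) has one more parameter: the error $\zeta$ of the initial control variates. If these are zero, $\zeta$ is the root mean square of the client gradients at the optimum. In (1) it only enters a logarithm. Yet if $\zeta=0$, all clients have the same minimizer and local computation alone solves the problem. The lower bound of Woodworth et al. (2020), which tracks $\zeta$, is void unless $\xi:=\zeta^2/(\mu\epsilon)$ exceeds $\kappa^2$. We determine the complexity for every $\xi$.

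**Contributions.**

- We improve the strongly convex case of Theorem III under its own assumptions. With enough local steps, the condition number in the accelerated rate can be replaced by $\min\{\kappa,1+\sqrt{\kappa\xi}\}$, and the term $N/S$ by $\frac NS\log(1+\xi/N)$ (Theorem 1).
- The gain over the best earlier bounds is polynomial throughout $\kappa^{-1}\ll\xi\ll\kappa$. At $\xi=1$ the number of rounds drops from $\sqrt\kappa$ to $\kappa^{1/4}$ for $S=N$, and from $\kappa$ to $\sqrt\kappa$ for $S=1$, $N\ge\kappa$.
- We prove a matching lower bound, logarithms included. It allows randomization, messages of any size and any finite number of local steps (Theorem 2).

**Related work.** ProxSkip (Mishchenko et al., 2022) and 5GCS (Grudzień et al., 2023) accelerate communication through local steps. Mini-batch Katyusha (Allen-Zhu, 2017) and ADIANA (Li et al., 2020; He et al., 2023) do so through momentum. Mangold et al. (2025) study the linear speed-up of SCAFFOLD. Tovmasyan et al. (2026) and Wang (2026) work under Hessian similarity, which we do not assume.

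Accelerated dual methods (Scaman et al., 2017; Lan et al., 2020; Uribe et al., 2021) reach $\mu\|x-x^\star\|^2\le\epsilon$ in about $\sqrt\xi$ rounds. Converting this to function error by smoothness gives $\sqrt{\kappa\xi}$ rounds. The work closest to ours is FedChain (Hou et al., 2022), which runs FedAvg and then a global method. Assuming the stronger condition that gradient dissimilarity is at most $\zeta$ everywhere, it attains error $\tilde O((\zeta^2/\mu)e^{-\Omega(R/\sqrt\kappa)})$ at full participation.

We borrow the idea of chaining two methods from FedChain, and that of multiplying two accelerated rates from the work on small gradients that began with Nesterov (2012). For $S=N$ and exact local solves, our fourth-root rate can also be obtained by following an accelerated dual method with an accelerated primal one. We have not seen this rate stated, or shown to be optimal.

**Table 1.** Rounds needed for $\mathbb E f(\hat x)-f^\star\le\epsilon$ with $\sigma=0$. Constants and logarithms are dropped in the upper bounds. Here $Q(k)=\sqrt k+\min\{k,\sqrt{Nk}\}/S$.

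| Method | Rounds | Sampling |
|---|---|---|
| FedAvg (Karimireddy et al., Thm. I) | $\kappa+\sqrt{\kappa\xi}+\xi/S$ | yes |
| SCAFFOLD (ibid., Thm. III) | $\kappa+N/S$ | yes |
| 5GCS | $\sqrt{N\kappa/S}+N/S$ | yes |
| Katyusha, ADIANA | $\sqrt\kappa+\sqrt{N\kappa}/S+N/S$ | yes |
| Accelerated mini-batch SGD (Woodworth and Srebro, 2021) | $\sqrt\kappa+(\kappa+\xi)/S$ | yes |
| Accelerated dual methods | $\min\{\sqrt\kappa,\sqrt{\kappa\xi}\}$ | no |
| Lower bound (Woodworth et al., 2020) | $\sqrt\kappa\log(\xi/\kappa^2)$ | no |
| **Theorems 1 and 2** | $Q(\min\{\kappa,1+\sqrt{\kappa\xi}\})+\min\{\xi,N\}/S$ | yes |

## 2 Setup

We minimize $f=\frac1N\sum_i f_i$ over $\mathbb R^d$, with minimizer $x^\star$ and minimum $f^\star$. Each round uses a fresh uniform cohort $\mathcal S$ of $S$ clients, and each member computes at most $K$ stochastic gradients. We assume:

- **(A1)** Every $f_i$ is $\beta$-smooth and $\mu$-strongly convex, with $\mu>0$.
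- **(A2)** Stochastic gradients are unbiased, have variance at most $\sigma^2$, and use fresh independent noise.
- **(A3)** $\|x^0-x^\star\|\le D$ and $\frac1N\sum_i\|\nabla f_i(x^\star)-c_i^0\|^2\le\zeta^2$, where $c_i^0$ are the initial control variates.

Condition (A3) only names the two quantities in the formal version of (1) (Karimireddy et al., Theorem VII). We take $c_i^0=0$. This loses nothing: replacing $f_i$ by $f_i-\langle c_i^0-c^0,\cdot\rangle$, where $c^0$ is the mean of the $c_i^0$, preserves $f$ and gives (A3) with zero control variates.

Throughout,

$$
p=\frac SN,\qquad \xi=\frac{\zeta^2}{\mu\epsilon},\qquad \chi=\frac{\sigma^2}{\mu K\epsilon},\qquad Q(k)=\sqrt k+\frac{\min\{k,\sqrt{Nk}\}}S .
$$

The letter $C$ and the symbols $O,\Omega$ denote universal constants. Algorithms may use the problem parameters.

## 3 Two-phase SCAFFOLD

**Method.** The server repeatedly minimizes an average of surrogate functions $\phi_i$ whose mean is $\lambda$-strongly convex. It does so with Algorithm 1, which feeds the SCAFFOLD (or SAGA) gradient estimate into a loopless Katyusha scheme (Defazio et al., 2014; Kovalev et al., 2020). This inner loop is a close relative of ADIANA, and we do not count it as a contribution.

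> **Algorithm 1** (inner loop). Input: a starting point, $\lambda$, step sizes $\tau$, and a mode.
>
> Set $y=z=w$ to the starting point, and $c=c_i=0$. In *plain* mode let $q=\gamma=0$. In *controlled* mode let $q=p/2$ and $\gamma=q-\tau/2$. In each round:
>
> 1. Send $x=\tau z+\gamma w+(1-\tau-\gamma)y$ to the cohort $\mathcal S$.
> 2. Each $i\in\mathcal S$ computes an estimate $\hat g_i$ of $\nabla\phi_i(x)$ and returns $\hat g_i-c_i$.
> 3. The server forms $\hat v=c+\frac1S\sum_{i\in\mathcal S}(\hat g_i-c_i)$ and sets
> $$z^+=(1-\tau)z+\tau\Big(x-\frac{2\hat v}\lambda\Big),\qquad y^+=x+\frac{\tau}{1-q}(z^+-z).$$
> 4. In controlled mode, set $c_i^+=\hat g_i$ for $i\in\mathcal S$ and update $c$ to remain the mean of the $c_i$. With an independent coin of bias $q$, set $w^+=x$; otherwise keep $w$.
>
> Output $y$.

Proposition 6 specifies the modes and step sizes. We call the resulting routine SOLVE. The full method is as follows, with parameters given in Appendix B.2.

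> **Algorithm 2** (two-phase SCAFFOLD). Input: a power of two $m\le\kappa$.
>
> - **Start.** One cohort approximately minimizes its own functions. The server averages the results.
> - **Local phase.** For $L=\mu,2\mu,\dots,m\mu$, apply SOLVE to the Moreau envelopes
> $$\phi_i^L(x)=\min_y\Big\{f_i(y)+\frac L2\|y-x\|^2\Big\}.$$
> Clients estimate $\nabla\phi_i^L(x)$ with $K$ local steps. Call the result $\bar x$.
> - **Global phase.** For $\lambda=\beta,\beta/2,\dots,\beta/m$, apply SOLVE to $\phi_i=f_i+\frac\lambda2\|\cdot-\bar x\|^2$, using mini-batches of size $K$.
> - **Finish.** If the guarantee so far is larger than $\epsilon$, apply SOLVE to $\phi_i=f_i$.
>
> Each call starts from the output of the previous one.

A client stores one control variate and exchanges one vector in each direction. Server steps on Moreau envelopes also underlie FedExProx (Li et al., 2024). The doubling schedules follow Allen-Zhu and Hazan (2016).

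## 4 Convergence

**Theorem 1.** *Assume (A1)–(A3). Then $\mathbb E f(\hat x)-f^\star\le\epsilon$ is reached within the following numbers of rounds.*

- ***With local steps.*** *If $K\ge K_0:=C\sqrt\kappa\log(2\kappa+\beta D^2/\epsilon)$, Algorithm 2 needs*
$$
R=O\Big(\frac{\sigma^2}{\mu KS\epsilon}+Q(\kappa_e)\log\Big(2+\frac\xi\kappa+\chi\Big)+\frac NS\log\Big(1+\frac\xi N\Big)\Big),
$$
*where $\kappa_e=\min\{\kappa,\ 1+\sqrt{\kappa\xi}+\kappa\chi\}$.*
- ***For any $K\ge1$.*** *The last step of Algorithm 2, run alone from $x^0$, needs*
$$
R=O\Big(\frac{\sigma^2}{\mu KS\epsilon}+Q(\kappa)\log\Big(2+\frac{\beta D^2}\epsilon+\frac\xi\kappa\Big)+\frac NS\log\Big(1+\frac\xi N\Big)\Big).
$$

Since $Q(\kappa)\le2\kappa+N/S$, neither bound is worse than (1) up to logarithms. Both stay bounded as $N\to\infty$.

Now let $\sigma=0$ and $\xi\le\kappa$, which means $\epsilon\ge\zeta^2/\beta$. The first bound reduces to $O(Q(1+\sqrt{\kappa\xi}))$, with no logarithm and no dependence on $D$. At full participation this is

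$$
R=O\Big(1+\Big(\frac{\beta\zeta^2}{\mu^2\epsilon}\Big)^{1/4}\Big).
$$

So the error decays as $R^{-4}$ for the first $\sqrt\kappa$ rounds. It then equals about $\zeta^2/\beta$, and linear convergence takes over.

**Proof sketch.** Take $\sigma=0$. The envelope problem with $L=m\mu$ has condition number about $m$, however large $\beta$ is. Its minimizer is within squared distance $O(\zeta^2/(\mu^2m))$ of $x^\star$, and the local phase gets that close in $O(Q(m))$ rounds.

The global phase ignores strong convexity. In another $O(Q(m))$ rounds it turns a squared distance $\rho^2$ into function error $O(\beta\rho^2/m)$. The two gains multiply to $O(\beta\zeta^2/(\mu^2m^2))$, so $m\approx\sqrt{\kappa\xi}$ suffices. Appendix B gives the full proof.

## 5 Lower bounding the effect of heterogeneity

We allow any randomized algorithm of the following kind. A sampled client sees a shared random seed and all queries and answers from earlier rounds. It then makes $K$ adaptive queries to its own gradient oracle. The output is any measurable function of the history. The dimension of the hard instance may depend on all parameters, including $K$.

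**Theorem 2.** *Let $N\ge2$, $\kappa\ge512$, $D\ge\zeta/\mu+4\sqrt{\epsilon/\mu}$ and $K\ge1$. Any algorithm with expected error at most $\epsilon$ on all instances satisfying (A1)–(A3) needs*

$$
R=\Omega\Big(\frac{\sigma^2}{\mu KS\epsilon}+Q(\kappa_0)\log\Big(2+\frac\xi\kappa\Big)+\frac NS\log\Big(1+\frac\xi N\Big)\Big)
$$

*rounds, where $\kappa_0=\min\{\kappa,1+\sqrt{\kappa\xi}\}$.*

Theorems 1 and 2 agree up to a universal constant whenever $K\ge K_0$ and $\chi\le\max\{1/\kappa,\sqrt{\xi/\kappa},\xi/\kappa\}$. For $\sigma=0$ this holds for every $K\ge K_0$. For any $\sigma$ it holds once $K$ is large enough.

**Proof sketch.** Following Arjevani and Shamir (2015) and Woodworth and Srebro (2016), we divide chains of hidden random directions among the clients. The new ingredient is that the links are stiff one-sided constraints with tuned slack. The forces they carry at the optimum, and hence $\zeta$, are those of a soft chain with condition number $k\ll\kappa$. An algorithm that has not found the next direction must violate the stiff links, which multiplies its error by $\kappa/k$. Appendix C gives the full proof.

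## 6 Conclusion

With strongly convex clients and enough local steps, the round complexity is determined up to constants by $\kappa$, $\zeta^2/(\mu\epsilon)$, $N$ and $S$. It can lie polynomially below both $\sqrt\kappa$ and $N/S$.

Our rate is for a modified algorithm and concerns only the strongly convex case of Theorem III. For general convex clients, small $\zeta$ is known not to help zero-respecting methods at full participation (Patel et al., 2024). We do not claim that $K_0$, or the terms through which $\chi$ enters $\kappa_e$ and the logarithm, are optimal.

# Appendix

## A Technicalities

We write $\operatorname{avg}$ for the mean over $i\in[N]$. For convex $L$-smooth functions $\phi_i$ with mean $\phi$, co-coercivity gives

$$
\Delta(x,x'):=\operatorname{avg}\|\nabla\phi_i(x)-\nabla\phi_i(x')\|^2\le2L\big[\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle\big]. \tag{2}
$$

If $u$ minimizes $\phi$, it follows that

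$$
\operatorname{avg}\|\nabla\phi_i(x)\|^2\le2\operatorname{avg}\|\nabla\phi_i(u)\|^2+4L(\phi(x)-\phi(u)). \tag{3}
$$

We also use $\sqrt2\,Q(k)\le Q(2k)\le2Q(k)$ and $\frac NS\log(1+k/N)\le Q(k)$.

The first lemma is a version of the step-size schedule of Stich (2019).

**Lemma 1 (unrolling).** *Let $\bar\tau\le1$ and $\Phi_0,A,B\ge0$. Suppose a step of size $\tau\le\bar\tau$ gives $\Phi^+\le(1-\tau/2)\Phi+\tau^2A+\tau B$. Take $n$ steps of size $\bar\tau$, followed by steps $4/(j+4/\bar\tau)$ for $j=0,\dots,n-1$. Then*

$$
\Phi_{2n}\le e^{-\bar\tau n/2}\Phi_0+\frac{16A}n+2B,
$$

*and $\Phi_r\le\Phi_0+4\bar\tau A+2B$ at all times.*

*Proof.* The sequence $\Psi=\Phi-2B$ satisfies the recursion with $B=0$. For $r\le n$ this gives $\Psi_r\le e^{-\bar\tau r/2}\Phi_0+2\bar\tau A$. With $t=j+4/\bar\tau$, induction on $j$ gives $\Psi_{n+j}\le e^{-\bar\tau n/2}\Phi_0+16A/t$, because $(1-2/t)/t+1/t^2\le1/(t+1)$. ∎

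For $L\ge\mu$, it is standard that $\phi_i^L$ is $L$-smooth and strongly convex with modulus $\mu L/(\mu+L)\ge\mu/2$. Its gradient is $L(x-y_i)$, where $y_i$ attains the minimum in its definition. Define

$$
\mathcal E_L(x)=\operatorname{avg}\phi_i^L(x)-f^\star+\frac{\zeta^2}{2L}.
$$

**Lemma 2 (envelopes).** *For $L\ge\mu$ and all $x$:*

1. $\frac\mu4\|x-x^\star\|^2\le\mathcal E_L(x)\le\frac L2\|x-x^\star\|^2+\frac{\zeta^2}{2L}$;
2. $\operatorname{avg}\|\nabla\phi_i^L(x)\|^2\le2\zeta^2+4L\,\mathcal E_L(x)$;
3. $\mathcal E_{2L}(x)\le3\,\mathcal E_L(x)+\zeta^2/L$.

*In particular $0\le\min\mathcal E_L\le\zeta^2/(2L)$, and the left side of 2 is at most $4\zeta^2$ at the minimizer.*

*Proof.* Let $g_i=\nabla f_i(x^\star)$, so that $\operatorname{avg}g_i=0$. The upper bound in 1 follows by choosing $y=x^\star$. For the lower bound, take the envelope of the quadratic minorant of $f_i$ at $x^\star$:

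$$
\phi_i^L(x)\ge f_i(x^\star)+\frac{\mu L\|x-x^\star\|^2+2L\langle g_i,x-x^\star\rangle-\|g_i\|^2}{2(\mu+L)}.
$$

Averaging over $i$ proves 1.

Next let $d_i=\nabla\phi_i^L(x)$. By convexity of $f_i$,

$$
\phi_i^L(x)=f_i(x-d_i/L)+\frac{\|d_i\|^2}{2L}\ge f_i(x^\star)+\langle g_i,x-x^\star\rangle+\frac{\|d_i-g_i\|^2-\|g_i\|^2}{2L}.
$$

Hence $\operatorname{avg}\|d_i-g_i\|^2\le2L\,\mathcal E_L(x)$, which implies 2. Choosing $y=x-d_i/L$ gives $\phi_i^{2L}(x)\le\phi_i^L(x)+\|d_i\|^2/(2L)$. Together with 2, this proves 3. ∎

## B Convergence of two-phase SCAFFOLD (Theorem 1)

### B.1 The inner loop

Let the $\phi_i$ be convex and $L$-smooth. Let their mean $\phi$ be $\lambda$-strongly convex, with minimizer $u$. Put $k=L/\lambda\ge1$ and $F=\phi-\phi(u)$. The functions may depend on randomness from before the call. Suppose that

$$
\mathbb E F(\text{starting point})\le\varepsilon_0,\qquad \mathbb E\operatorname{avg}\|\nabla\phi_i(u)\|^2\le Z^2.
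$$

Write $\mathbb E_-$ for expectation given the past. For the analysis, define a reply $\hat g_i$ for every client. Given the past, the replies are independent of each other and of $\mathcal S$. We require in each round that

$$
\mathbb E\operatorname{avg}\|\hat g_i-\nabla\phi_i(x)\|^2\le\nu,\qquad \mathbb E\|\operatorname{avg}\mathbb E_-\hat g_i-\nabla\phi(x)\|^2\le b^2. \tag{4}
$$

**Variance of the estimate.** We have $\mathbb E_-\hat v=\operatorname{avg}\mathbb E_-\hat g_i$. The reply noise and the sampling noise are uncorrelated. Their conditional second moments are at most $\frac1S\operatorname{avg}\mathbb E_-\|\hat g_i-\mathbb E_-\hat g_i\|^2$ and $\frac1S\operatorname{avg}\|\mathbb E_-\hat g_i-c_i\|^2$. Therefore

$$
\mathcal V:=\mathbb E\|\hat v-\mathbb E_-\hat v\|^2\le\frac1S\,\mathbb E\operatorname{avg}\|\hat g_i-c_i\|^2. \tag{5}
$$

**Progress in one round.** The following inequality covers both modes.

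**Lemma 3.** *Let $\tau\le1/(4\sqrt k)$, $q\le1/2$ and $0\le\gamma\le1-\tau$. Then*

$$
\begin{aligned}
\mathbb E\Big[(1-q)F(y^+)+qF(x)+\frac\lambda4\|z^+-u\|^2\Big]\le{}&\mathbb E\Big[(1-\tau-\gamma)F(y)+\gamma F(w)+\Big(1-\frac\tau2\Big)\frac\lambda4\|z-u\|^2\Big]\\
&-\mathbb E\Big[\frac{\gamma}{2L}\Delta(x,w)+\frac\tau{4L}\Delta(x,u)\Big]+\frac{2\tau^2}\lambda\mathcal V+\frac{4\tau b^2}\lambda .
\end{aligned}
$$

*Proof.* Let $g=\nabla\phi(x)$. Smoothness and $L\tau^2/(2(1-q))\le\lambda/16$ give

$$
(1-q)F(y^+)+qF(x)\le F(x)+\tau\langle g,z^+-z\rangle+\frac\lambda{16}\|z^+-z\|^2.
$$

Let $\ell(t)=F(x)+\langle g,t-x\rangle$. By the definition of $x$,

$$
F(x)=(1-\tau-\gamma)\ell(y)+\gamma\ell(w)+\tau\ell(u)+\tau\langle g,z-u\rangle.
$$

Convexity gives $\ell(y)\le F(y)$, and (2) gives $\ell(w)\le F(w)-\Delta(x,w)/(2L)$. Averaging (2) with the strong convexity inequality gives

$$
\ell(u)\le-\frac\lambda4\|x-u\|^2-\frac{\Delta(x,u)}{4L}.
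$$

The point $z^+$ minimizes $\tau\langle\hat v,t\rangle+\frac{\tau\lambda}4\|t-x\|^2+\frac{(1-\tau)\lambda}4\|t-z\|^2$, a quadratic in $t$ with Hessian $\frac\lambda2I$. Comparing its values at $z^+$ and $u$, and using $\tau\le1/4$,

$$
\tau\langle\hat v,z^+-u\rangle-\frac{\tau\lambda}4\|x-u\|^2\le\frac{(1-\tau)\lambda}4\|z-u\|^2-\frac\lambda4\|z^+-u\|^2-\frac{3\lambda}{16}\|z^+-z\|^2.
$$

It remains to bound $\tau\langle g-\hat v,z^+-u\rangle$. Young's inequality gives

$$
\tau\langle g-\hat v,z^+-z\rangle\le\frac{2\tau^2}\lambda\|\hat v-g\|^2+\frac\lambda8\|z^+-z\|^2,
$$

$$
\tau\,\mathbb E\langle g-\hat v,z-u\rangle\le\frac{2\tau b^2}\lambda+\frac{\tau\lambda}8\mathbb E\|z-u\|^2.
$$

Add these bounds and use $\mathbb E\|\hat v-g\|^2\le\mathcal V+b^2$. The terms in $\|z^+-z\|^2$ cancel. ∎

**Lemma 4 (the two modes).** *In each mode there is a potential $\Phi$ that satisfies the recursion of Lemma 1 with $B=4b^2/\lambda$ and the following values, where $\Lambda=\max\{L,\lambda N\}$.*

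- ***Plain:*** $\bar\tau=\min\{\frac1{4\sqrt k},\frac S{24k}\}$, $\;A=\frac{6(\nu+Z^2)}{\lambda S}$, $\;\Phi_0\le2\varepsilon_0$.
- ***Controlled:*** $\bar\tau=\min\{\frac1{4\sqrt k},\frac p{24},\frac p{24}\sqrt{N/k}\}$, $\;A=\frac{42\nu}{\lambda S}$, $\;\Phi_0\le3\varepsilon_0+Z^2/\Lambda$.

*Moreover $\mathbb EF(y)\le2\Phi$, and the next broadcast point satisfies $\mathbb EF(x)\le2k\Phi$.*

*Proof.* In plain mode let $\Phi=\mathbb E[F(y)+\frac\lambda4\|z-u\|^2]$. By (5),

$$
\mathcal V\le\frac3S\big(\nu+\mathbb E\Delta(x,u)+Z^2\big).
$$

Since $6\tau^2/(\lambda S)\le\tau/(4L)$, the negative term in Lemma 3 absorbs $\Delta(x,u)$, and the recursion follows.

In controlled mode, let $\bar\Delta=\mathbb E\Delta(x,w)$ and define the control lag

$$
V=\mathbb E\operatorname{avg}\|c_i-\nabla\phi_i(w)\|^2.
$$

After the control variates are updated, the lag is at most $V'=(1-p)V+2p(\nu+\bar\Delta)$. Moving $w$ with probability $q=p/2$ then gives

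$$
V^+\le(1+q)V'+2q\bar\Delta\le(1-p/2)V+4p\bar\Delta+3p\nu.
$$

Define $U_0=V_0$ and $U^+=(1-p/2)U+4p\bar\Delta$. By induction $V\le U+6\nu$, so (5) gives $\mathcal V\le\frac3S(7\nu+\bar\Delta+U)$. Set

$$
\Phi=\mathbb E\Big[(1-q)F(y)+F(w)+\frac\lambda4\|z-u\|^2\Big]+\frac U{32\Lambda}.
$$

Use $\mathbb EF(w^+)=\mathbb E[(1-q)F(w)+qF(x)]$ together with Lemma 3. The step-size bound gives $6\tau^2/(\lambda S)\le p/(96\Lambda)$ and $\gamma\ge3p/8$. The coefficients in the resulting bound on $\Phi^+$ are:

- for $F(y)$: $\;1-q-\tau/2\le(1-\tau/2)(1-q)$;
- for $F(w)$: $\;1-q+\gamma=1-\tau/2$;
- for $U$: at most $\frac{1-p/2}{32\Lambda}+\frac p{96\Lambda}\le\frac{1-\tau/2}{32\Lambda}$;
- for $\bar\Delta$: at most $\frac p{8\Lambda}+\frac p{96\Lambda}-\frac{3p}{16L}\le0$.

This proves the recursion.

The bounds on $\Phi_0$ follow from $\frac\lambda4\|z-u\|^2\le F(z)/2$ and from $V_0\le2Z^2+4L\varepsilon_0$, which is (3). The bound on $F(x)$ follows from convexity and $F(z)\le\frac L2\|z-u\|^2$. ∎

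**Local steps.** A client can run the same loop on a single function.

**Lemma 5 (local solver).** *Let $\phi$ be $\lambda$-strongly convex with minimizer $u$ and condition number at most $\kappa$. Starting from $x$, with $K\ge2$ gradients satisfying (A2), one can compute $z$ such that*

$$
\mathbb E\|z-u\|^2\le\theta\|x-u\|^2+\frac{384\sigma^2}{\lambda^2K},\qquad \theta=4\kappa e^{-K/(24\sqrt\kappa)}.
$$

*Proof.* Run plain mode with $N=S=1$ and $\bar\tau=1/(4\sqrt k)$. Here $b=0$ and $\mathcal V\le\sigma^2$. So Lemma 3 gives the recursion of Lemma 1 for $\Phi=\mathbb E[F(y)+\frac\lambda4\|z-u\|^2]$, with $A=2\sigma^2/\lambda$ and $B=0$. Take $n=\lfloor K/2\rfloor\ge K/3$ and use $\Phi_0\le L\|x-u\|^2$. ∎

**Proposition 6 (SOLVE).** *Suppose (4) holds with $b^2\le\lambda\varepsilon/64$. Then at most two runs of Algorithm 1 achieve $\mathbb EF(y)\le\varepsilon$ in*

$$
O\Big(Q(k)\log\Big(2+\frac{\varepsilon_0+Z^2/L}\varepsilon\Big)+\frac NS\log\Big(1+\frac{Z^2}{N\lambda\varepsilon}\Big)+\frac\nu{\lambda S\varepsilon}\Big)
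$$

*rounds. Call the problem **balanced** if $\varepsilon_0+Z^2/L+\nu/\lambda=O(\varepsilon)$. A balanced problem takes $O(Q(k))$ rounds. In that case every broadcast point has $\mathbb EF(x)=O(k\varepsilon)$, and this needs (4) only for the earlier rounds.*

*Proof.* By Lemmas 1 and 4, either mode reaches any target $\varepsilon'\ge\varepsilon$ in $O(\bar\tau^{-1}\log(2+\Phi_0/\varepsilon')+A/\varepsilon')$ rounds.

If $k\ge N$, use controlled mode. Then $\bar\tau^{-1}=O(Q(k))$ and $\Lambda=L$, which gives the claim.

If $k<N$, first use plain mode with target $\varepsilon_1=\max\{\varepsilon,Z^2/(\lambda N)\}$. Again $\bar\tau^{-1}=O(Q(k))$, and

$$
\frac{Z^2}{\lambda S\varepsilon_1}=\frac NS\min\Big\{1,\frac{Z^2}{N\lambda\varepsilon}\Big\}
$$

is within the stated bound. If $\varepsilon_1>\varepsilon$, continue in controlled mode. Now $\Phi_0\le4\varepsilon_1$ and $\bar\tau^{-1}=O(\sqrt k+N/S)$. This costs

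$$
O\big((\sqrt k+N/S)\log(1+\varepsilon_1/\varepsilon)+\nu/(\lambda S\varepsilon)\big)
$$

rounds, which is within the bound because $\varepsilon_1=Z^2/(\lambda N)\le Z^2/L$.

In the balanced case the first logarithm and the last term are $O(1)$. The middle term is at most $\frac NS\log(1+Ck/N)=O(Q(k))$. In every run $\Phi_0+4\bar\tau A+2B=O(\varepsilon)$, so the final assertion follows from Lemmas 1 and 4. ∎

### B.2 The outer loop

The second statement of Theorem 1 is Proposition 6 with $\phi_i=f_i$, $\varepsilon_0=\beta D^2/2$, $Z=\zeta$, $\nu=\sigma^2/K$ and $b=0$.

For the first statement, define

$$
\alpha_L=\frac{\zeta^2}L+\frac{\sigma^2}{\mu K}+\frac\epsilon\kappa .
$$

Taking the constant in $K_0$ large enough ensures $\theta\le c\min\{\kappa^{-2},\epsilon/(\beta D^2)\}$ for any prescribed universal $c>0$.

**Start.** The minimizer of $f_i$ lies within $\|\nabla f_i(x^\star)\|/\mu$ of $x^\star$. By Lemma 5 and convexity of the squared norm, the cohort average $x$ satisfies

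$$
\mathbb E\|x-x^\star\|^2\le C\Big(\theta D^2+\frac{\zeta^2}{\mu^2}+\frac{\sigma^2}{\mu^2K}\Big)\le\frac{C\alpha_\mu}\mu .
$$

Lemma 2 then gives $\mathbb E\,\mathcal E_\mu(x)\le C\alpha_\mu$.

**Local phase.** At level $L$, call SOLVE with

$$
\lambda=\mu/2,\qquad Z^2=4\zeta^2,\qquad \nu=b^2=400\mu\alpha_L,\qquad \varepsilon=C_1\alpha_L,\qquad C_1=51200 .
$$

The condition $b^2\le\lambda\varepsilon/64$ holds. Suppose the input satisfies $\mathbb E\,\mathcal E_L\le C\alpha_L$. Then the problem is balanced.

A client receiving $x$ applies Lemma 5 to $f_i+\frac L2\|\cdot-x\|^2$, starting at $x$, and replies $\hat g_i=L(x-z)$. Hence

$$
\mathbb E_-\|\hat g_i-\nabla\phi_i^L(x)\|^2\le\theta\|\nabla\phi_i^L(x)\|^2+384\sigma^2/K .
$$

We verify (4) by induction on the rounds. If it held in all earlier rounds, then Proposition 6, inequality (3) and $L\le\beta$ give

$$
\mathbb E\operatorname{avg}\|\nabla\phi_i^L(x)\|^2\le C\kappa^2\mu\alpha_L .
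$$

The mean squared error of the current replies is therefore at most $(C\theta\kappa^2+384)\mu\alpha_L\le\nu$. The bound on the bias follows by Jensen's inequality.

The call takes $O(Q(L/\mu))$ rounds, and its output has $\mathbb E\,\mathcal E_L\le(C_1+1)\alpha_L$. By Lemma 2 and $\alpha_L\le2\alpha_{2L}$, it also has $\mathbb E\,\mathcal E_{2L}\le(6C_1+8)\alpha_{2L}$. This is the input condition for the next level, with a constant that does not grow.

The costs sum geometrically to $O(Q(m))$. By Lemma 2, the output satisfies

$$
\mathbb E\|\bar x-x^\star\|^2\le\rho^2:=4(C_1+1)\,\alpha_{m\mu}/\mu .
$$

**Global phase.** Let $H_\lambda=f-f^\star+\frac\lambda2\|\cdot-\bar x\|^2$. Then

$$
0\le H_{\lambda/2}\le H_\lambda,\qquad \mathbb E\min H_\lambda\le\lambda\rho^2/2,\qquad \mathbb EH_\beta(\bar x)\le\beta\rho^2/2 .
$$

At level $\lambda$, call SOLVE with $L=2\beta$, $\nu=\sigma^2/K$, $b=0$ and $\varepsilon=\lambda\rho^2$. Its output has $\mathbb EH_\lambda\le\frac32\lambda\rho^2$, so $\varepsilon_0=3\lambda\rho^2$ is valid at every level.

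At the minimizer $u$ of $H_\lambda$ we have $\nabla\phi_i(u)=\nabla f_i(u)-\nabla f(u)$. Applying (3) to the $f_i$ shows that $Z^2=2\zeta^2+2\beta\lambda\rho^2$ is valid. Since $\lambda\ge\beta/m\ge\mu$,

$$
\beta\lambda\rho^2\ge\frac{\beta^2\zeta^2}{\mu^2m^2}\ge\zeta^2,\qquad \lambda^2\rho^2\ge\mu^2\rho^2\ge\frac{\sigma^2}K .
$$

So every call is balanced, and the phase costs $O(Q(m))$ rounds. Its output satisfies, for a universal $C_2\ge1$,

$$
\mathbb Ef-f^\star\le\frac{3\beta\rho^2}{2m}\le C_2\,\epsilon\Big(\frac{\kappa\xi}{m^2}+\frac{1+\kappa\chi}m\Big). \tag{6}
$$

**Deriving the final rate.** Let $\kappa_1=1+\sqrt{\kappa\xi}+\kappa\chi$. Choose $m$ to be the largest power of two not exceeding $\min\{\kappa,4C_2\kappa_1\}$. Then $Q(m)=O(Q(\kappa_e))$.

If $4C_2\kappa_1\le\kappa$, then $m\ge2C_2\kappa_1$. The right side of (6) is at most $\epsilon$, and we are done.

Otherwise $m>\kappa/2$ and $\kappa=O(\kappa_e)$, and (6) is $O(\epsilon(1+\xi/\kappa+\chi))$. Apply Proposition 6 to the $f_i$ with this $\varepsilon_0$ and with $Z=\zeta$, $\nu=\sigma^2/K$, $b=0$, $\varepsilon=\epsilon$. It gives the bound of Theorem 1. ∎

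## C Lower bound (Theorem 2)

We take $x^0=0$ and prove each term separately. The instances are random, and averaging yields a fixed hard instance. We use twice that vectors with mean zero satisfy $\operatorname{avg}\|g_i\|^2\le\operatorname{avg}\|g_i-a\|^2$ for every $a$.

### C.1 Stiff chains

**Proposition 7.** *Let $N\ge2$ and $4\le k\le\kappa/16$. For every $R$-round algorithm there is an instance with exact gradients, satisfying (A1) and (A3) with $D=\zeta/\mu$, on which*

$$
\mathbb Ef(\hat x)-f^\star\ge\frac{\beta\zeta^2}{4096\,\mu^2k^2}\,e^{-36R/Q(k)}.
$$

*Proof.* Assume $\zeta>0$. Fix an integer $1\le M\le\min\{k/4,N/2\}$, to be chosen at the end, and put

$$
L=\frac\beta2,\qquad h=\sqrt{\frac Mk}\le\frac12,\qquad J=R+1,\qquad \pi=\frac1N\Big\lfloor\frac N{2M}\Big\rfloor\in\Big[\frac1{4M},\frac1{2M}\Big].
$$

**Construction.** There are $M$ chains, each with directions $v_1,\dots,v_J$. The space is an orthogonal sum of $MJ$ blocks of dimension $d_0$. Each direction is an independent uniform unit vector in its own block.

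For each chain, with $v_0=v_{J+1}=0$, define

$$
n_j=v_{j-1}-v_j,\qquad a_j=\zeta\sqrt h\,(1-h)^{j-1},\qquad s_j=\frac{\pi h\,a_j}\mu .
$$

Let $x^\star=\sum_{\text{chains}}\sum_{j\le J}s_jv_j$. For $1\le j\le J+1$, *link* $j$ is the constraint

$$
\langle n_j,y\rangle\le\delta_j:=\langle n_j,x^\star\rangle-\frac{a_j\|n_j\|^2}L .
$$

The numbers $\delta_j$ are deterministic. Since $\pi h^2\ge1/(4k)\ge2\mu/L$,

$$
\delta_j=a_j\Big(\frac{\pi h^2}{\mu(1-h)}-\frac2L\Big)>0\quad(2\le j\le J),\qquad \delta_{J+1}=a_{J+1}\Big(\frac{\pi h}{\mu(1-h)}-\frac1L\Big)>0 .
$$

Each chain is given to two groups of $\pi N$ clients, and all these groups are disjoint. One group holds the odd links and the other holds the even links. Any remaining clients hold no links. The normals $n_j$ held by one client are mutually orthogonal.

Let $\mathcal X$ be a closed ball centered at $0$. Let $\mathcal C_i$ be the set of points of $\mathcal X$ that satisfy the links of client $i$, and define

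$$
f_i(x)=\frac L2\operatorname{dist}(x,\mathcal C_i)^2+\frac\mu2\|x\|^2 .
$$

We choose the radius of $\mathcal X$, independently of $d_0$, large enough for two properties:

- $\mathcal X$ contains each point $x^\star-\sum_{j\text{ held by }i}a_jn_j/L$. This point is then the projection of $x^\star$ onto $\mathcal C_i$.
- $\frac\mu2\|x-x^\star\|^2\ge\beta\zeta^2/\mu^2$ for all $x\notin\mathcal X$.

**Checking the assumptions.** Condition (A1) holds because $L+\mu\le\beta$. By the first property,

$$
\nabla f_i(x^\star)=\mu x^\star+\sum_{j\text{ held by }i}a_jn_j .
$$

The coefficient of $v_j$ in $\nabla f(x^\star)$ is $\mu s_j-\pi(a_j-a_{j+1})=0$, so $x^\star$ is the minimizer. Since $\sum_ja_j^2\le\zeta^2$,

$$
\operatorname{avg}\|\nabla f_i(x^\star)\|^2\le M\pi\sum_ja_j^2\|n_j\|^2\le\zeta^2,\qquad \|x^\star\|^2\le\frac{M\pi^2h^2\zeta^2}{\mu^2}\le\frac{\zeta^2}{\mu^2}.
$$

**Error of a point.** Removing the ball constraint gives the minorant

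$$
f^\circ(x)=\frac\mu2\|x\|^2+\pi\sum_{\text{chains}}\sum_j\frac{L}{2\|n_j\|^2}\big(\langle n_j,x\rangle-\delta_j\big)_+^2 .
$$

It has the same value as $f$ at $x^\star$ and zero gradient there. So $f^\circ(x)-f^\star$ is the sum of the Bregman divergences of its terms. Every link is violated at $x^\star$, hence each link term is exactly quadratic in the direction of further violation. Therefore

$$
f(x)-f^\star\ge\frac\mu2\|x-x^\star\|^2+\frac{\pi L}4\sum_{\text{chains}}\sum_j\langle n_j,x-x^\star\rangle_+^2 . \tag{7}
$$

**What the algorithm can learn.** We define an idealized run in which each chain has a counter $t$, initially $0$. For a participating client of the chain, let $t'\in\{t,t+1\}$ have the parity of its links. Answer its queries as if $\mathcal C_i$ were the larger set $\tilde{\mathcal C}_i$ that keeps only its links $j\le t'$. These answers depend only on $v_1,\dots,v_{t'}$. After the round, raise $t$ to the largest $t'$ used in that chain.

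A counter increases by at most one per round, and only if a client of its chain participates. So the final counters are at most $R$, and their mean satisfies

$$
\bar t\le R\min\{1,S/M\}.
$$

Let $\vartheta=\frac12\min\{\delta_2,\dots,\delta_{J+1},s_J\}$. Consider the event that both of the following hold in the idealized run:

- Whenever a query is projected onto $\tilde{\mathcal C}_i$, the projection $y$ satisfies $|\langle v_j,y\rangle|\le\vartheta$ for all $j>t'$ in that client's chain.
- If $\hat x\in\mathcal X$, then $|\langle v_j,\hat x\rangle|\le\vartheta$ for every chain and all $j>t$.

To bound the failure probability, fix a direction $v$, a round, a client and a query index. Whether this query occurs with $v$ beyond the client's index $t'$, and if so the point $y$, are functions of the seed, the sampling and the other directions. Since $y\in\mathcal X$, Chebyshev's inequality bounds the probability of a violation by $\operatorname{radius}(\mathcal X)^2/(d_0\vartheta^2)$. The same argument applies to $\hat x$. The number of conditions does not depend on $d_0$, so the event has probability at least $1/2$ for large $d_0$.

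On this event, every omitted link of the querying client has $j\ge t'+2$, and thus $\langle n_j,y\rangle\le2\vartheta\le\delta_j$. So $y\in\mathcal C_i$, and $y$ is also the projection onto $\mathcal C_i$. The idealized answers are then the true gradients, and the two runs coincide.

**Conclusion.** Work on this event. If $\hat x\notin\mathcal X$, the error is at least $\beta\zeta^2/\mu^2$ by (7). Otherwise, for a chain with final counter $t$,

$$
\sum_{j=1}^{t+1}\langle n_j,\hat x-x^\star\rangle=s_{t+1}-\langle v_{t+1},\hat x\rangle\ge\frac{s_{t+1}}2 .
$$

By Cauchy–Schwarz and $(t+1)(1-h)^t\le1/h$, this chain contributes to (7) at least

$$
\frac{\pi L\,s_{t+1}^2}{16(t+1)}\ge\frac{\pi^3Lh^4\zeta^2}{16\mu^2}(1-h)^{3t}.
$$

Sum over the chains, using Jensen's inequality, $\pi\ge1/(4M)$ and $1-h\ge e^{-2h}$. This gives

$$
f(\hat x)-f^\star\ge\frac{\beta\zeta^2}{2048\,\mu^2k^2}\,e^{-6h\bar t}.
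$$

If $\sqrt k\ge Q(k)/2$, choose $M=1$. Then $h\bar t\le R/\sqrt k\le2R/Q(k)$. Otherwise choose $M=\lfloor\min\{k/4,N/2\}\rfloor\ge\min\{k,N\}/8$. Then $h\bar t\le RS/\sqrt{kM}\le6R/Q(k)$. Multiplying by the probability $1/2$ completes the proof. ∎

### C.2 Proof of Theorem 2

**The noise term.** Let every client have $f_i(x)=\frac\mu2(x-s\rho)^2$ on $\mathbb R$, with a uniform sign $s$ and $\rho^2=16\epsilon/\mu$. Add Gaussian noise of variance $\sigma^2$ to the gradients.

The transcripts under the two signs have KL divergence at most $2RSK\mu^2\rho^2/\sigma^2=32RS/\chi$. If this is at most $1/2$, Pinsker's inequality gives $\Pr(s\hat x\le0)\ge1/4$. The expected error is then at least $\mu\rho^2/8=2\epsilon$. Hence $R\ge\chi/(64S)$. With no queries the two transcripts are identical, so the same instance also shows $R\ge1$.

**The curvature term.** Suppose $\sqrt{\kappa\xi}\ge512$, and apply Proposition 7 with $k=\min\{\kappa,\sqrt{\kappa\xi}\}/128$. Error at most $\epsilon$ forces

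$$
R\ge\frac{Q(k)}{36}\log\frac{\kappa\xi}{4096k^2}=\frac{Q(k)}{36}\log\big(4\max\{1,\xi/\kappa\}\big)=\Omega\big(Q(\kappa_0)\log(2+\xi/\kappa)\big).
$$

If $\sqrt{\kappa\xi}<512$, then $\xi<\kappa$ and this term is $O(1)$. It is then covered by $R\ge1$.

**The sampling term.** Form $M\le N$ disjoint groups of $\lfloor N/M\rfloor=\pi N$ clients, so that $\pi\ge1/(2M)$. With independent uniform signs $s_j$, give group $j$ the function $\frac\mu2\|x\|^2-\zeta s_jx_j$ on $\mathbb R^M$. Give any remaining clients $\frac\mu2\|x\|^2$.

Then $x^\star_j=\pi\zeta s_j/\mu$, and (A1) and (A3) hold. Given the transcript, the sign of a group that was never contacted is still uniform. Therefore

$$
\mathbb Ef(\hat x)-f^\star\ge\frac{\pi^2\zeta^2}{2\mu}\,\mathbb E[\text{number of groups never contacted}].
$$

We distinguish four cases.

- If $\xi<32$, the term $\frac NS\log(1+\xi/N)\le\xi/S$ is $O(1)$.
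- If $32\le\xi\le32N$, take $M=\lfloor\xi/32\rfloor$. When $RS\le M/2$, the error is at least $\xi\epsilon/(16M)\ge2\epsilon$. So $R\ge\xi/(128S)\ge\frac{N}{128S}\log(1+\xi/N)$.
- If $\xi>32N$ and $p\le1/2$, take $M=N$. The error is at least $\frac{\xi\epsilon}{2N}(1-p)^R\ge\frac{\xi\epsilon}{2N}e^{-2pR}$. So $R\ge\frac N{2S}\log\frac\xi{2N}=\Omega(\frac NS\log(1+\xi/N))$.
- If $p>1/2$, the term is at most $2\log(1+\xi)$. This is $O(\sqrt{\kappa_0})$ for $\xi\le\kappa$, and $O(\sqrt\kappa\log(2+\xi/\kappa))$ for $\xi>\kappa$. In both cases the curvature term dominates it.

The maximum of the three lower bounds is at least a third of their sum, which proves Theorem 2. ∎
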